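# Productive Corecursion in Logic Programming: A Sound Algorithm for All Definite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair SLD-derivation is productive if its partial answers converge to an infinite term. Komendantskaya and Li proposed a loop detection rule for recognising such derivations, restricted to regular answers and to observationally productive, universal programs. We give an algorithm, *cyclic resolution*, that is sound for every definite program. Each of its answers describes exactly a term computed at infinity, and this term may be irregular.

The algorithm finds the answer of every productive derivation whose tree of clauses is regular and has finite *width*, a measure based on tree-width. Width is always finite for a syntactic class that includes all programs with linear clause heads. In any program, the algorithm also finds some infinite answer whenever the goals of a productive derivation split into variable-disjoint parts of bounded size. For each fixed width, a candidate answer is checked in polynomial time.

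We also show that the earlier soundness theorem fails as stated, recover a corrected version for a single final loop, and prove that no sound algorithm is complete even under its hypotheses.

## 1 Motivation

A logic program can be read inductively, through its least Herbrand model, or coinductively, through its greatest complete Herbrand model. The second reading admits infinite terms and is the natural one for streams.

**Example 1.1 (A stream of zeros).** The program

    zeros([0|X]) ← zeros(X)

has an empty least model. The query `zeros(S)` starts an infinite derivation whose partial answers converge to `[0,0,…]`.

A fair derivation that builds an infinite term in this way is called *productive*, or a *computation at infinity* (van Emden and Nait Abdallah 1985; Lloyd 1987). Membership in the coinductive model does not guarantee such a computation.

**Example 1.2 (An idle loop).** The greatest complete model of

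    idle(s(X)) ← idle(s(X))

contains `idle(s(s(…)))`, but the derivation for `idle(Y)` never gets beyond `Y = s(X)`.

Coinductive logic programming, CoLP (Gupta et al. 2007), discharges an atom when it unifies, without occurs check, with an ancestor. It accepts both queries, so it does not recognise productivity.

Komendantskaya and Li (2017), cited below as KL, introduced *co-S-resolution* to separate the two situations. Its *restricted loop detection* also requires a variant of the ancestor to be an instance of the discharged atom. They assume that the program is *observationally productive* (no infinite derivation uses matching alone) and *universal* (every variable of a clause occurs in its head). Their main result, KL Theorem 5.1, asserts the following for such programs. If an atom t has a co-S-refutation that uses restricted loop detection and has answer θ, then t has an infinite fair derivation, and a variant of θ(t) is computed at infinity.

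Besides these two hypotheses, the method is limited by circular unification, which only describes regular terms.

**Example 1.3 (An irregular stream).** For the program

    from(N,[N|S]) ← from(s(N),S)

the query `from(0,S)` computes `[0,s(0),s(s(0)),…]` at infinity. No subgoal unifies with an ancestor.

Coinductive uniform proofs (Basold et al. 2019) later handled this example. Their soundness theorem concerns complete Herbrand models, and so does not say what a derivation computes. In this paper we obtain soundness relative to computations at infinity with none of the three restrictions.

## 2 Results of This Paper by Means of Examples

We combine three versions of the server clause of KL with Example 1.3:

    0. resource([get(X)|In],[X|L]) ← resource(In,L)
    1. resource(In,L)              ← resource(In,L)
    2. resource([get(X)|In],[X|L]) ← resource(Z,L)
    3. from(N,[N|S])               ← from(s(N),S)

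Take the query `resource(U,V), from(0,V)`. Clause 1 violates observational productivity, clause 2 violates universality, and the input stream is irregular. If the server always uses clause 0, then `U` converges to `[get(0),get(s(0)),…]`. With clause 1 it stays unbound, and with clause 2 it stops at `[get(0)|In]`. Our method determines each of these outcomes.

Restricted loop detection cannot serve as the starting point, because KL Theorem 5.1 is false as stated. The three programs below are observationally productive and universal.

*Case 1. Another atom contradicts a closed loop.*

    r(X) ← p(X), q(X)        p(s(X)) ← p(X)        q(s(0)) ←

From `r(X)` we reach `p(Y), q(s(Y))`. The rule discharges `p(Y)` against its ancestor `p(s(Y))`. KL Definition 5.1 does not apply the circular unifier to the remaining goal, so `q(s(Y))` then succeeds. Yet no fair derivation exists: `q` forces `X = s(0)`, and `p(0)` fails.

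*Case 2. A circular binding hides an occurs-check failure.* One might amend the rule by applying the circular unifier. Keep the clause for `p`, and take

    r(X) ← p(X), e(X,s(X))        e(X,X) ←

The loop binds `X` to `s(s(…))`, after which `e(X,s(X))` succeeds by matching. Every SLD-derivation that selects this atom fails.

*Case 3. The circular unifier identifies too much.*

    swap([A|S],A,B) ← swap(S,B,A)

For the query `swap(S,A,B)`, the rule discharges `swap(S',B,A)` against `swap([A|S'],A,B)`, and its unifier identifies `A` with `B`. The only derivation computes `swap([A,B,A,B,…],A,B)`, in which they are distinct.

*Our question is whether one can instead solve all the equations generated by repeating the loops forever.* We describe this infinite unification problem by a machine with two stacks. One records a position in the proof tree and the other a position in a term. The problem becomes decidable when the runs of the machine have bounded tree-width, and any proposed bound can itself be checked. This yields three results.

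1. *Soundness for every definite program.* Each answer of cyclic resolution is, up to renaming, a term computed at infinity (Theorem 5.1).
2. *Completeness for two classes of derivations.* The algorithm returns the answer of every productive derivation with a regular clause tree of finite width. It returns some infinite answer whenever there is a productive derivation whose goals split into independent parts of bounded size (Theorem 5.1).
3. *A limit on completeness.* Under the hypotheses of KL, productivity is not semi-decidable even for queries that have both a co-S-refutation and a CoLP refutation (Theorem 5.2).

Section 3 recalls the background. Section 4 develops the decision procedure, Section 5 builds cyclic resolution on it, and Section 6 concludes. Appendix A contains the full proofs.

## 3 Background: Skeletons and Computations at Infinity

Terms are finite or infinite trees. Their positions are words over the positive integers, and ε is the empty word. A tree is *regular* if it has finitely many distinct subtrees. A term is *linear* if no variable occurs twice in it. A *variant* is obtained by renaming variables injectively.

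Programs are finite sets of definite clauses over finite terms. A goal is a finite list of atoms, which we also treat as a term. Clauses are standardised apart. Most general unifiers (mgus) respect the occurs check, are idempotent, and introduce no new variables. A derivation is *fair* if every atom in it is eventually selected, possibly after instantiation.

**Definition 3.1 (Computation at infinity).** An infinite fair SLD-derivation from Q, with mgus θ₁, θ₂, …, *computes T at infinity* if T is an infinite term and, for each depth, θₙ…θ₁(Q) agrees with T up to that depth for all large n.

As in KL, T need not be ground. We separate the choice of clauses from the order of selection, following Deransart and Małuszyński (1993).

**Definition 3.2 (Skeleton).** A *skeleton* for P and Q is a tree whose root is labelled by the *root clause* `ans(Q) ← Q`, with `ans` a new predicate. Every node has one child for each body atom, labelled by a clause of P for that atom's predicate.

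A *prefix* F is a finite set of nodes that contains the root and is closed under parents. After renaming all clauses apart, let E_F consist of the equations between the head at each non-root node of F and the body atom above it. The skeleton is *consistent* if every E_F is unifiable.

We use a standard fact (Deransart and Małuszyński 1993; Apt 1997):

> (∗) List the non-root nodes of F with parents before children. The corresponding SLD-steps can be performed if and only if E_F is unifiable, and their composed substitution is then an mgu of E_F.

For a consistent skeleton, let Q_F be the instance of Q under an mgu of E_F. The *limit* of the skeleton is the following term, defined up to renaming. Its positions are those of the terms Q_F. A position carries a function symbol if it does so in some Q_F. The other positions carry variables, and two carry the same variable if they do so in some Q_F. The limit of a subterm of Q is the corresponding subterm of this term.

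**Lemma 3.1 (Limits and computations).** *The skeletons of fair derivations are exactly the consistent skeletons. If a derivation computes T at infinity, then T is a variant of the limit of its skeleton. Conversely, every infinite limit has a variant that is computed at infinity along that skeleton.*

*Proof.* The first two claims follow from (∗), using breadth-first order to turn a consistent skeleton into a fair derivation. For the third, order variables by their time of introduction, and always bind the younger of two unified variables to the older. A position that never receives a function symbol changes its variable only finitely often. Hence the partial answers converge. ∎

## 4 Deciding Productivity for Regular Skeletons of Bounded Width

We first express unification by walks in a graph. For finite systems this view is known; see Choppella and Haynes (2005).

**Definition 4.1 (Term graph and walks).** The *term graph* Γ of a skeleton has, for each node, one vertex for each variable of its clause and one for each occurrence of a non-variable subterm in an argument of that clause. A non-variable vertex carries its top function symbol.

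An *argument edge* with index i joins a non-variable vertex v to its i-th argument vᵢ. A *link edge* joins each argument of a body atom to the corresponding argument of the head below it.

A *configuration* is a pair (v,z) of a vertex and a word, called the *stack*. There are four kinds of step:

- a *pop* follows an argument edge from (v,iz) to (vᵢ,z), and a *push* is its reverse;
- a *call* follows a link edge from body to head and keeps the stack, and a *return* is its reverse.

A *walk* is a finite sequence of consecutive steps. We write (v,z) ≈ (v′,z′) if a walk joins these configurations. A walk is *reduced* if it never traverses an edge and immediately goes back along it.

Cancelling such pairs preserves the end configurations, so reduced walks suffice for ≈. A *clash* is a walk from (v,ε) to (v′,ε), where v and v′ carry different function symbols. A *cycle* is a walk from (v,z) to (v,ε) with z ≠ ε.

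**Lemma 4.1 (Unification by walks).** *A skeleton is consistent if and only if it has no clash and no cycle. In that case, let v be the vertex of a subterm of the argument of `ans`, and let T be its limit. Then:*

1. *z is a position of T if and only if (v,z) ≈ (v′,ε) for some v′;*
2. *this position carries f if and only if v′ can be chosen to carry f;*
3. *two variable positions z and z′ carry the same variable if and only if (v,z) ≈ (v,z′).*

*Proof sketch.* Walks between empty stacks generate the usual unification closure. See Appendix A.1. ∎

**Definition 4.2 (Width).** In a walk of n steps, match pushes with later pops as opening and closing brackets. Separately, match calls with later returns. Some steps may remain unmatched. The *diagram* of the walk has vertices 1,…,n, edges between successive vertices, a *term arc* for each matched push and pop, and a *call arc* for each matched call and return.

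The *width* of a skeleton is the supremum of the tree-widths of the diagrams of its reduced walks.

The occurs check needs more than these diagrams. A cycle must come back to the same node of an infinite tree, whereas a finite description of a walk only names the clause at which it ends. We therefore arrange the steps of a cycle on a circle. We match pushes and pops by reading from its start. We match calls and returns by reading from a visit to a node nearest to the root. All pushes, calls and returns are then matched. We call the result a *circular diagram*.

**Lemma 4.2 (Occurs-Check Lemma).** *If a skeleton of width at most k has a cycle, then it has a cycle that is reduced around the whole circle and has a circular diagram of tree-width at most 2k+1.*

*Proof sketch.* All repetitions of a shortest cycle are reduced walks. Their diagrams have a separator of size at most k+1, whose removal cuts the circle open. See Appendix A.2. ∎

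A *scheme* is a finite program with exactly one clause for each predicate in it. It has a root clause `ans(Q) ← B₁,…,Bᵣ`, the predicate `ans` occurs in no body, and all predicates are reachable from `ans`. Unfolding the root clause gives a regular skeleton. The consistency, width and limit of a scheme are those of this skeleton.

**Theorem 4.1 (Deciding productivity at bounded width).** *Given a scheme R and a number k, it is decidable whether R has width at most k. If it has, then:*

1. *it is decidable whether R is consistent;*
2. *if R is consistent, it is decidable which variables of Q have an infinite limit;*
3. *if R is consistent, one can decide whether a word is a position of the limit, which function symbol it carries, if any, and whether two positions carry the same variable.*

*For fixed k, each task takes time polynomial in the size of R and the length of the given positions.*

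*Proof sketch.* Each question concerns diagrams of tree-width at most 2k+1 and is answered by a tree automaton of polynomial size. See Appendix A.3. ∎

We next give a syntactic condition for finite width. Declare each argument position of each predicate an *input* or an *output*, with the argument of `ans` an output. Head inputs and body outputs are *defining* arguments. The other arguments are *using* arguments.

The *flow graph* of P and Q is built like Γ, from one copy of each clause and of the root clause, with link edges between every body atom and every head of the same predicate. We orient its edges as follows.

- Link edges go from the defining argument to the using argument. Those going from a body to a head are *call edges*.
- In a using argument, argument edges go from a term to its arguments.
- In a defining argument, they go the other way and are called *pattern edges*.

**Definition 4.3 (Layered programs).** P and Q are *layered* if, for some choice of inputs and outputs:

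1. in each clause, including the root clause, each variable occurs at most once in the defining arguments;
2. no strongly connected component of the flow graph contains both a call edge and a pattern edge.

The first condition is familiar from mode-based analyses of the occurs check (Apt and Pellegrini 1994). We impose no order on the body atoms, so feedback between them is allowed.

**Example 4.1 (Layered programs).** A program with linear heads is layered for every query: declare all its arguments inputs, so that there are no call edges.

The server program and query of Section 2 are layered with `resource(out,in)` and `from(in,out)`. Any closed path through a pattern edge stays in the second argument of `resource`, where there are no call edges.

**Theorem 4.2 (Width of layered programs).** *If P and Q are layered and their flow graph has c strongly connected components, then every skeleton for them has width at most 6c. If, moreover, there are no call edges or no pattern edges, the width is at most 2.*

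*Proof sketch.* A reduced walk first follows the orientation and then goes against it. Its diagram is planar and can be peeled from both ends in at most 2c rounds. See Appendix A.4. ∎

## 5 Cyclic Resolution

We allow loops to be closed on whole conjunctions, and record the substitutions involved as a scheme. This construction is borrowed from conjunctive partial deduction (De Schreye et al. 1999).

Fix nonempty goals G₁,…,Gₘ. Let X̄ᵢ list the variables of Gᵢ, and let gᵢ be a new predicate. A *splitting* of a goal partitions its atoms into parts, each of the form τ(Gᵢ) for some i and some substitution τ. *Folding* the goal replaces each part τ(Gᵢ) by gᵢ(τ(X̄ᵢ)).

**Definition 5.1 (Cyclic derivation).** A *cyclic derivation* for P and Q consists of goals G₁,…,Gₘ, a splitting of Q, and, for each i:

- a finite SLD-derivation Dᵢ from Gᵢ that selects every atom of Gᵢ, with composed substitution σᵢ and possibly empty last goal Lᵢ;
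- a splitting of Lᵢ.

Its *scheme* has the following clauses, with unreachable ones discarded:

$$\mathtt{ans}(Q)\leftarrow \mathrm{fold}(Q),\qquad g_i(\sigma_i(\bar X_i))\leftarrow \mathrm{fold}(L_i).$$

**Definition 5.2 (Algorithm of cyclic resolution).** Enumerate all pairs of a cyclic derivation and a number k. Use Theorem 4.1 to test whether the scheme has width at most k, is consistent, and has an infinite limit. Whenever all three tests succeed, output the scheme and k. We then say that the algorithm *returns* the limit.

The output is a finite description of the returned term, from which Theorem 4.1 reads any position.

**Example 5.1 (The server with irregular input).** For the query of Section 2, let G₁ be `resource(U,V), from(N,V)`. Applying clauses 0 and 3 gives the scheme

    ans(Q) ← g(U,V,0)
    g([get(N)|In],[N|L],N) ← g(In,L,s(N))

With `g(out,out,in)` there are no pattern edges, so the width is at most 2. The returned term has `U = [get(0),get(s(0)),…]` and `V = [0,s(0),…]`.

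The *blocks* of a goal are the connected components of its atoms under the relation of sharing a variable. A derivation is *bounded* if one number bounds the size of every block of every goal in it. The number of blocks and the partial answers may grow without bound.

We can now state the main result.

**Theorem 5.1 (Soundness and partial completeness of cyclic resolution).** *Let P be any definite program and Q any goal.*

1. *If cyclic resolution returns T, then an infinite fair SLD-derivation from Q computes a variant of T at infinity.*

*Conversely, let a derivation D from Q compute T at infinity.*

2. *If the skeleton of D is regular and has finite width, then a variant of T is returned. For layered P and Q this covers every regular skeleton.*
3. *If D is bounded, then some infinite term is returned. If, in addition, the skeleton of D is regular, or T is ground and regular, then a variant of T is returned.*

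*Proof sketch.* A cyclic derivation unfolds to a skeleton for P with the same solutions on Q as its scheme. Regular skeletons are themselves unfoldings of schemes. For a bounded derivation, we colour the blocks with finitely many colours and keep one block of each colour. See Appendix A.5. ∎

A refutation by loop detection determines a regular skeleton: below each discharged atom, repeat the subtree of the ancestor used to discharge it. This skeleton is given by a scheme with one clause for each resolution step, besides the root clause. Lemma 3.1 and Theorems 4.1 and 4.2 therefore give the following.

**Corollary 5.1 (Checking loop detection).** *For layered P and Q, it is decidable whether the skeleton of a given CoLP refutation or co-S-refutation is that of a computation at infinity. For programs with linear heads this takes polynomial time.*

We also recover the single-loop case of KL Theorem 5.1, with the answer corrected as Case 3 requires.

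**Corollary 5.2 (One final loop).** *In any program, suppose a co-S-refutation uses restricted loop detection exactly once, as its last step. Then its skeleton is consistent, and its limit is returned by cyclic resolution if it is infinite. The limit is always infinite when the program is observationally productive and universal.*

The proof is in Appendix A.6. With unrestricted use of the rule, no algorithm can recognise exactly the valid refutations.

**Theorem 5.2 (No complete algorithm).** *From a Turing machine M one can compute a program P and an atom t such that:*

1. *P is observationally productive and universal, with one clause for each predicate;*
2. *t has a CoLP refutation and a co-S-refutation that uses restricted loop detection;*
3. *some term is computed at infinity from t if and only if M does not halt on the empty tape.*

*Hence productivity is not semi-decidable on inputs satisfying 1 and 2.*

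*Proof sketch.* The program uses one function symbol, so unification without occurs check always succeeds. An occurs-check failure arises exactly when M halts. See Appendix A.7. ∎

## 6 Conclusions, Discussion, Related and Future Work

**Conclusions.** Cyclic resolution is sound relative to computations at infinity without observational productivity, universality or regularity of the answer. It is complete for the classes of derivations in Theorem 5.1, and Theorem 5.2 shows that some restriction on completeness is unavoidable.

**Discussion.** Theorem 4.1 treats each query variable separately, so it can distinguish a server that keeps producing output from one that only receives infinite input. It does not decide whether the limit is ground.

Cyclic derivations have regular skeletons. The Fibonacci program of KL therefore remains out of reach, since its calls to addition have finite subtrees of unbounded height. The polynomial bounds concern checking one candidate, and their constants grow quickly with k. We have not implemented the algorithm.

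**Related Work.** The closest work is KL. Basold et al. (2019) and Dagnino (2021) develop proof principles for coinductive and regular models, respectively. Payet and Mesnard (2006) and Payet (2025) infer non-termination, which by itself implies neither fairness nor an infinite answer.

For one binary clause, halting is undecidable (Devienne et al. 1993a), and becomes decidable if the goal or the head is linear (Devienne et al. 1993b). Our results for linear heads allow arbitrary branching schemes and also determine the limit. We do not claim to subsume the case of linear goals. Without pattern edges, our occurs check resembles the circularity test for attribute grammars (Knuth 1968; Deransart and Małuszyński 1993).

Our walks are an instance of bidirected interleaved Dyck reachability. This problem is undecidable (Kjelstrøm and Pavlogiannis 2022), and Conrado et al. (2025) approximate it from below. Analysing runs with several stacks through tree-width is due to Madhusudan and Parlato (2011); see also Cyriac et al. (2012). The automata arguments of Appendix A.3 follow that line of work, and the phases in Appendix A.4 adapt those of La Torre et al. (2007). What we add is the application to computations at infinity, the treatment of the occurs check, and the completeness results.

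**Future Work.** Inductive lemmas about terminating predicates might admit the Fibonacci program. A direct saturation procedure for layered programs might replace the general automata construction in practice.

## Appendix A: Supplementary Materials and Full Proofs

### A.1 Proof of Lemma 4.1

We use the following form of the unification theorem (Paterson and Wegman 1978). Let ∼ be the least equivalence on the vertices of a finite system that contains its equations and relates corresponding arguments of related vertices with the same function symbol. The system is unifiable if and only if no class contains two different function symbols and the quotient graph, with edges from terms to their arguments, is acyclic. An mgu is then obtained by unfolding the quotient, with a distinct variable for each class that has no function symbol.

Fix a prefix F and consider walks inside F. The relation (v,ε) ≈ (v′,ε) is an equivalence that contains the link edges. It passes from v and v′ to their i-th arguments: push i, follow the given walk with i beneath its stack, and pop i. So it contains ∼. In particular, a class with two function symbols gives a clash.

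Suppose no class has two function symbols. A walk between empty stacks is a concatenation of link steps and of segments consisting of a push, a shorter balanced walk and the matching pop. By induction on its length, its ends are related by ∼. Thus the two relations coincide, and there is no clash.

Splitting a walk at its unmatched pops now shows that (v,z) ≈ (v′,ε) holds exactly when the quotient has a path labelled z from the class of v to that of v′. So the quotient is acyclic exactly when there is no cycle. In that case, the description of the mgu gives claims 1–3 for E_F.

Every walk lies in some prefix. Taking the union over all F proves the lemma. ∎

### A.2 Proof of the Occurs-Check Lemma 4.2

Let C be a shortest cycle, from (v,z) to (v,ε), and let n be its length. It is reduced.

*1. The last step of C does not reverse the first.* Suppose that C = e D ē, where ē reverses e and D starts and ends at v′. The last step leaves an empty stack, so it is not a push. If it is a link step, then D is a shorter cycle. Otherwise it pops some i, and D leads from (v′,iz) to (v′,i).

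If the stack is never empty during D, its bottom letter is never touched. Removing that letter makes D a shorter cycle. Otherwise write D = D₁D₂, with a configuration (v″,ε) between the two parts. Then D₂D₁ leads from (v″,z) through (v′,iz) to (v″,ε), and is again a shorter cycle. Each case is a contradiction.

Hence every power Cᵐ, started with stack zᵐ, is a reduced walk.

*2. The unrolled diagram has a small separator.* Unroll a circular diagram of C into a graph H on the integers, invariant under translation by n. Its term arcs lie within copies of C, and its call arcs within copies of a rotation of C. So each edge joins integers at distance at most n. Every finite subgraph of H is contained in the diagram of some Cᵐ, and has tree-width at most k.

Take consecutive intervals I₁,…,Iₖ₊₂ of n integers each, and let H₀ be the subgraph induced on their union. Each interval is connected, and each path from I₁ to Iₖ₊₂ meets every interval.

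Suppose that H₀ has k+2 disjoint such paths P₁,…,Pₖ₊₂. We use the usual argument for grids. The sets Pᵢ ∪ Iⱼ are connected and pairwise intersect. By the Helly property of subtrees, every tree decomposition has a bag that meets them all. But a set of at most k+1 vertices misses some Pᵢ and some Iⱼ, which is a contradiction.

By Menger's theorem, some set S of at most k+1 vertices meets all paths from I₁ to Iₖ₊₂ in H₀.

*3. The separator opens the circle.* Delete S + nℤ from H. An infinite component of the remainder would contain a path that crosses a translate of H₀ from its first interval to its last, avoiding the translate of S. So all components are finite.

No component contains two distinct integers congruent modulo n, since it would then be invariant under a nonzero translation. Therefore, once the image of S is deleted from the circular diagram, each remaining component is isomorphic to a finite subgraph of H. These components have tree-width at most k. Adding the image of S to every bag gives the bound 2k+1. ∎

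### A.3 Proof of Theorem 4.1

We use two published results. MSO stands for monadic second-order logic.

- Fix k and finite sets of vertex and edge labels. The labelled graphs of tree-width at most k are the values of terms over a finite signature. Each subterm has at most k+1 active vertices, edges are added between active vertices, and each vertex is deactivated exactly once. From an MSO sentence one can compute a finite tree automaton that accepts exactly the terms whose graphs satisfy it (Courcelle 1990; Courcelle and Engelfriet 2012).
- The finite set of forbidden minors for tree-width at most k is computable from k (Lagergren 1998). As containing a given minor is MSO-definable, one can compute an MSO sentence for "the tree-width exceeds k".

*1. A general test.* Fix a tree-width bound ℓ and an MSO sentence. Suppose the vertices are to be decorated with elements of a set of size N, subject to constraints on single vertices and on the two ends of each edge. The constraints may depend on the labels.

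Extend the automaton so that it remembers the labels and decorations of the active vertices and checks these constraints. It has O(N^(ℓ+1)) states and polynomially many transitions. An emptiness test decides in polynomial time whether a suitably decorated graph exists.

We can also decide whether the number of vertices with a given label is unbounded among these graphs. Remove all states that occur in no accepting run. By pumping, the number is unbounded exactly when some state is reached from itself through a context whose run deactivates such a vertex. This too is checked in polynomial time, by reachability.

*2. Walks as decorated graphs.* A *shape* is the diagram of a nonempty word over the four kinds of step. Its edges are directed forwards and labelled by their sort. Each vertex is labelled by its kind and by whether it is matched, first or last. Shapes are MSO-definable, since a successor path and its bracket matchings are.

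Build a finite graph Γ_R like Γ, from one copy of each clause of R. Decorate each vertex of a shape with a traversal, of the right kind, of an edge of Γ_R. Require that:

- successive traversals are consecutive in Γ_R and do not reverse one another;
- the ends of a term arc have the same argument index;
- the ends of a call arc belong to the same body atom.

Every nonempty reduced walk projects to such a decorated shape. For the converse, take the clause reached after the last unmatched return, or the initial clause if there is none. It occurs at some node of the skeleton. The unmatched returns, read backwards, name a path down from this node. Start at the end of that path, with the indices of the unmatched pops as the stack. The constraints ensure that all steps can be performed and form a reduced walk.

*3. Width.* Prefixes of reduced walks are reduced, and adding a step raises the tree-width by at most one. So the width exceeds k exactly when some decorated shape has tree-width k+1. Apply the general test with ℓ = k+1 and the sentence for tree-width above k.

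From now on assume that the width is at most k. Then ℓ = k covers all nonempty reduced walks. Empty walks are handled by inspection.

*4. Consistency.* A clash exists exactly when some decorated shape has all pushes and pops matched, and starts and ends at vertices of Γ_R with different function symbols.

For cycles, use circular shapes with two marked starting points. Read from the first, there must be no unmatched push and at least one unmatched pop, and this reading determines the term arcs. Read from the second, all calls and returns must be matched, and this reading determines the call arcs. These shapes are MSO-definable. Decorate them as above, around the whole circle.

A decorated circular shape lifts from its second mark to a closed walk in Γ, because its calls and returns are balanced. Read from the first mark, that walk is a cycle. Conversely, if there is a cycle, Lemma 4.2 supplies a decorated circular shape of tree-width at most 2k+1. So the general test with ℓ = 2k+1 detects cycles, and Lemma 4.1 gives consistency.

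*5. Infinite limits.* Terms are finitely branching. By Lemma 4.1, the limit of a variable X of Q is infinite exactly when the reduced walks from X with no unmatched push have unboundedly many unmatched pops. This is the second form of the general test.

*6. Reading the limit.* Let r be the vertex of Q. To test (r,z) ≈ (v,ε) for a vertex v of a required kind, forbid unmatched pushes and require the unmatched pops to spell z. A counter bounded by |z|, added to the decoration, enforces this.

To test (r,z) ≈ (r,z′), try each factorisation z = xy and z′ = x′y. Look for a walk from r to r whose unmatched pops spell x and whose unmatched pushes spell the reverse of x′. The root clause occurs only once in the skeleton, so Γ_R determines both ends of the walk. Lemma 4.1 turns these tests into the required answers. ∎

### A.4 Proof of Theorem 4.2

Orient Γ as in the flow graph. A variable has one outgoing edge for each defining occurrence, and hence at most one. A non-variable vertex in a defining argument has exactly one. The outgoing edges of a non-variable vertex in a using argument lead to its arguments and have distinct indices.

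Suppose a step against the orientation is followed by a step along it. Both use outgoing edges of the vertex between them. If that vertex has several, the first step pushes an index that the second must pop. In every case the two edges coincide. So a reduced walk consists of a *forward part* followed by a *backward part*.

The forward part projects to a directed walk in the flow graph. Divide it into maximal stretches within one strongly connected component, and single steps between components. This gives at most 2c *phases*, each of which has no pushes or no calls. Symmetrically, the backward part has at most 2c phases, each with no pops or no returns.

Draw the diagram on a horizontal line, with term arcs above it and call arcs below it. This drawing is planar. A vertex lies on the outer face if no term arc passes over it, or no call arc passes under it.

Repeatedly delete all vertices on the outer face. We claim that after j rounds the first j forward phases are gone. Suppose the earlier phases have been deleted. If phase j has no pushes, then no remaining term arc begins in or before it, so its remaining vertices lie on the outer face. If it has no calls, the same argument applies to call arcs. Symmetrically, after j rounds the last j backward phases are gone.

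A plane graph that disappears in h such rounds has tree-width at most 3h−1 (Bodlaender 1998). Taking h = 2c gives the first bound. With no call edges or no pattern edges, each part is a single phase, so h = 1. ∎

### A.5 Proof of Theorem 5.1

*Part 1.* Unfold a cyclic derivation into a skeleton for P and Q. Below each part τ(Gᵢ) of Q, place the clauses used in Dᵢ. Then do the same for the parts of Lᵢ, and continue. Since Dᵢ selects every atom of Gᵢ, every body atom receives a child.

A prefix F of the skeleton of the scheme determines a prefix F′ of this skeleton, with a copy of Dᵢ for each node labelled gᵢ. These prefixes exhaust the skeleton. We show that the solutions of E_F and E_F′ in finite terms give the same instances of Q.

By (∗), σᵢ is an mgu of the equations of Dᵢ. Hence these equations have a solution in which Gᵢ takes the value ρ(Gᵢ) and the unresolved atoms take the values L if and only if, for some substitution δ,

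$$\rho(\bar X_i)=\delta\sigma_i(\bar X_i)\qquad\text{and}\qquad L=\delta(L_i).$$

The first equality says that gᵢ(ρ(X̄ᵢ)) is the head of the δ-instance of the clause for gᵢ. By the second, each part δτ(Gⱼ) of L corresponds to a body atom gⱼ(δτ(X̄ⱼ)) of that instance. Working down from the root, we can therefore convert a solution of either system into a solution of the other, without changing its value on Q.

So E_F is unifiable exactly when E_F′ is, and their most general instances of Q are variants. If the scheme is consistent with infinite limit T, the same holds for the skeleton for P. Lemma 3.1 gives the required derivation.

*Part 2.* Take one goal Gᵢ = p(X₁,…,Xₙ) for each distinct proper subtree of the skeleton, where p is the predicate of the head at its root. Let Dᵢ be the single step with that clause which binds the Xⱼ to the head arguments. Split Q and each Lᵢ into single atoms, according to the subtrees below them.

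Apart from predicate names, the scheme unfolds to the skeleton of D. It is thus consistent and has the same width and limit, so it is accepted for large enough k. For layered P and Q, apply Theorem 4.2.

*Part 3.* Choose times 0 = n₀ < n₁ < … such that every atom present at time nᵢ has been selected by time nᵢ₊₁. Let Qᵢ be the instance of Q at time nᵢ. If T is ground, also require that every variable of Qᵢ is bound to a non-variable term by time nᵢ₊₁.

Descendants of different blocks never share variables. So, for a block K at time nᵢ, the steps on its descendants up to time nᵢ₊₁ form a derivation D_K from K, with a substitution σ_K. Its last goal is a union of blocks at time nᵢ₊₁, which we call the *children* of K. Since D is bounded, there are finitely many blocks up to renaming.

Suppose we colour the occurrences of blocks with finitely many colours, so that blocks of one colour are variants under specified renamings. Choose one representative K of each colour. Take the representatives as the goals of a cyclic derivation, with the derivations D_K, and split every goal into its blocks.

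In the resulting scheme, the arguments in each clause body are distinct variables. With all arguments declared outputs, Theorem 4.2 gives width at most 2. The scheme is consistent, because each resolution step only binds distinct variables to head arguments and leaves the other atoms unchanged. Its limit is obtained by applying copies of the σ_K in succession. It remains to choose the colours.

*(a) Some infinite term.* By König's lemma, T has an infinite branch. This branch leaves Qᵢ at a variable xᵢ. That variable is bound later, so it occurs in a block Kᵢ at time nᵢ. Then xᵢ₊₁ occurs in the term that the substitution of Kᵢ assigns to xᵢ, and Kᵢ₊₁ is a child of Kᵢ. For infinitely many i this term is not a variable. Call such indices *strict*.

Choose i < j such that (Kᵢ,xᵢ) and (Kⱼ,xⱼ) are variants and some index in [i,j) is strict. Give K₀,…,Kⱼ₋₁ separate colours, with themselves as representatives. Give Kⱼ the colour of Kᵢ, under the renaming just chosen. Colour all other blocks by their variant class, using new colours. The scheme repeats the segment from Kᵢ to Kⱼ forever, and each round places the next copy of xᵢ strictly below the previous one. So its limit is infinite.

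*(b) Regular skeleton.* Colour a block by its variant class together with the subtrees of the skeleton below its atoms. The cyclic derivation then unfolds to the skeleton of D. By the proof of Part 1, its limit is a variant of T.

*(c) Ground regular answer.* Call a variable *visible* at time nᵢ if it occurs in Qᵢ. Its *value* is the subterm of T at any of its positions. A visible variable is bound later, so it occurs in a block. Colour each block by its variant class, with the visible variables marked by their values. There are finitely many colours, because T is regular.

If x is visible in K, then σ_K(x) is not a variable, and its variables are visible in children of K. Replacing them by their values gives the value of x. These properties survive when each child is replaced by its representative. By induction, each round of unfolding the scheme yields an instance of Q that agrees with T at its non-variable positions, and the least depth of a variable increases in every round. So the limit is T. ∎

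### A.6 Proof of Corollary 5.2

Before the last step, the refutation is an SLD-derivation that ends in a single atom A. Let B be the current instance of the ancestor used, so that A is more general than B. Let F be the finite tree of clauses below that ancestor. Its only unresolved atom is A.

The equations of F have a solution with B at the top and A at the unresolved atom. Hence, by (∗), any atom more general than B has a derivation along F that ends in an atom more general than A. In particular, this applies to any atom more general than A. So F can be repeated forever.

The resulting derivation is fair and has a regular skeleton. It is bounded, because A has finitely many generalisations up to renaming. If its limit is infinite, Lemma 3.1 and Theorem 5.1(3) show that the limit is returned.

For the last claim we use the argument behind KL Lemma 4.1. Choose the mgus as in Lemma 3.1, and suppose that the limit is finite. Then the instance of the query is eventually constant. In a universal program, every variable of a goal occurs in that instance. So all sufficiently late steps leave the goal variables unchanged, and are matching steps. This contradicts observational productivity. ∎

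### A.7 Proof of Theorem 5.2

We may assume that M is deterministic, has a one-way infinite tape, and never moves off its left end. We may also assume that it halts only by erasing the tape and entering a state h on the first cell. Let q ≠ h be its initial state and b its blank symbol. Number the states and tape symbols 1,…,m.

Encode right moves by word rules pa → a′p′, and left moves by rules cpa → p′ca′, for every tape symbol c. Let l₁ → r₁, …, l_d → r_d be these rules, and ≡ the congruence they generate. It preserves the length of a word and its number of state letters.

A word with one state letter has at most one successor, and hbⁿ has none. As in Post (1947), it follows that qbⁿ ≡ hbⁿ exactly when qbⁿ rewrites to hbⁿ. This holds for some n exactly when M halts.

Let f have arity m+1, and write F for `f(X1,…,Xm,C)`. Let Hⱼ be the term with f at the proper prefixes of lⱼ and rⱼ, one variable at both lⱼ and rⱼ, and distinct further variables at all other leaves. Take t = `start(T,Z)` and the program

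    start(T,Z) ← inv(T), ends(T,Z)
    inv(F)     ← inv(X1), …, inv(Xm), same1(F), …, samed(F)
    samej(Hj)  ←                                  (1 ≤ j ≤ d)
    ends(F,Z)  ← line(Xq,Z), line(Xh,f(Z,…,Z))
    line(F,C)  ← line(Xb,C)

*Claim 1.* The program is universal and has one clause for each predicate. Each recursive call takes a proper subterm of the first argument, so derivations by matching terminate.

For a set W of words over {1,…,m}, define a finite term U(N,W) as follows. It has f at every such word of length below N, and Z at every such word of length N. The last argument of f at the word y is `f(Z,…,Z)` if y ∈ W, and `Z` otherwise.

*Claim 2.* Resolve `start`, resolve `inv` once, and discharge the atoms `inv(Xi)`. Resolve `ends`. Resolve each of the two `line` atoms once and discharge its child. Finally resolve the atoms `samej(F)`.

Each discharged atom is more general than the current instance of its parent. It also unifies with that instance without occurs check, since mapping all variables to the infinite tree of f's solves every equation between terms. The resolution steps pass the occurs check, because T = U(3,{h}) extends to a solution of their equations. So this is a co-S-refutation in the sense of KL Definition 5.1. The same steps form a CoLP refutation.

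*Claim 3.* There is only one skeleton. Its equations force T to have f at every word y, and equal subterms at ylⱼ and yrⱼ. They also force the last argument at qbⁿ to be `Z`, and the last argument at hbⁿ to be `f(Z,…,Z)`.

If M halts, then qbⁿ ≡ hbⁿ for some n. Finitely many of these equations then imply `Z = f(Z,…,Z)`, so the skeleton is inconsistent.

If M does not halt, let W be the set of words congruent to some hbⁿ. It contains no qbⁿ. Whenever |ylⱼ| ≤ N, the subterms of U(N,W) at ylⱼ and yrⱼ are equal, because ≡ is a congruence. So, for any prefix of the skeleton and all large N, T = U(N,W) extends to a solution of its equations in finite terms. The skeleton is consistent, and its limit is infinite. Lemma 3.1 completes the proof. ∎
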